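# Lookahead Variational Objectives: Minimax Likelihood Bounds for Sequential Models with Bounded Weights

Claude

*Autonomous unpublished manuscript*

## Abstract

On a sequence of length $T$, the filtering variational objective (FIVO) with $N$ particles typically lies about $T/N$ nats below the marginal log-likelihood. We determine when a bound that is valid for every model can do better with the same $NT$ weight evaluations. For each $\lambda\in(0,1]$ we construct an estimator $\hat L$ with $\mathbb E e^{\lambda\hat L}\le p(x)^\lambda$ for all models with positive importance weights. We study its tightness on models whose weights, multiplied by the likelihood of future observations, vary by at most a constant factor.

If these models forget their past at any uniform rate, then for fixed $\lambda$ and $T\ge N\to\infty$ the minimax gap is $(1+o(1))\lambda\sigma^2T/(2N)$, where $\sigma^2$ is a one-step relative variance. Our estimator attains this value. At $\lambda=1$ so does FIVO, which is therefore asymptotically minimax among all Monte Carlo objectives.

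Small $\lambda$ gives confidence bounds whose coverage requires neither boundedness nor forgetting. Under exponential forgetting and for $C\log^3T\le N\le T$, their error has the optimal order $\sqrt{T/N}$. Conversely, for $T\ge N^2$, memory of strength $\omega$ at a lag of order $N$ forces a worst-case error of order $\omega^2T/N$. On long sequences, confidence bounds can thus improve on FIVO's rate exactly when the model class forgets.

## 1 Introduction

Sequential latent variable models are usually trained and compared through lower bounds on the marginal log-likelihood. These bounds are attractive because they remain true when inference fails. A poor proposal makes the reported number pessimistic, and no mixing condition has to be checked.

Maddison et al. [1] studied *Monte Carlo objectives* (MCOs), the expected logarithms of positive unbiased likelihood estimators. They showed that the gap of an MCO is asymptotically half the relative variance of its estimator. This led them, concurrently with [2, 3], to build an objective from a particle filter. Under standard conditions the gap of the resulting bound, FIVO, is of order $T/N$ [5, 6].

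Two questions follow. Is there a better MCO at the same cost? And is $T/N$ the price of universal validity, or only the price of unbiasedness? The second question matters when $T\gg N$, as in the experiments of [1]. There the gap $T/N$ is much larger than the Monte Carlo noise $\sqrt{T/N}$, and averaging independent values of the bound does not reduce it.

We answer both questions for procedures that access the model by evaluating incremental importance weights. We require validity for every model, and measure tightness in the worst case over a class with bounded weights. The class has a memory profile $\omega(\ell)$, which limits the influence of the latent past on observations more than $\ell$ steps ahead.

No MCO improves on FIVO asymptotically, even in the leading constant. Other valid bounds improve on its rate. The table gives the order of the worst-case error of a lower confidence bound on $\log p(x_{1:T})$, at a fixed confidence level and for large $N$.

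| Memory $\omega(\ell)$ | FIVO | Best possible | Range |
|---|---|---|---|
| exponentially decaying | $T/N$ | $\sqrt{T/N}$ | $C\log^3T\le N\le T$ |
| of order $\ell^{-a}$ | $T/N$ | $\sqrt{T/N}+T/N^{1+2a}$, up to a power of $\log N$ | $T\ge N^2$ |
| bounded away from $0$ | $T/N$ | $T/N$ | $T\ge N^2$ |

Section 2 fixes the setting. Section 3 defines a family of validity conditions that contains the MCOs. Section 4 constructs the new objectives, discusses their optimization, and gives the lower bounds. Section 5 covers related work. The paper is theoretical, and its proofs are in the Appendix.

## 2 Background

Fix observations $x_{1:T}$, a model $p$ and a proposal $q$, both factored over time. The incremental weights are
$$\alpha_t(z_{1:t})=\frac{p_t(x_t,z_t\mid x_{1:t-1},z_{1:t-1})}{q_t(z_t\mid x_{1:t},z_{1:t-1})}.$$
Write $Z=p(x_{1:T})$. Throughout, "every model" means every pair $(p,q)$ with $0<\alpha_t<\infty$ and $Z<\infty$. No Markov structure is assumed.

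We use the particle filter with $n$ particles and multinomial resampling at every step. At step $t$, each particle independently chooses a parent according to the weights $w_{t-1}^i$ and extends it using $q_t$. The filter then sets
$$\hat p_t=\frac1n\sum_i\alpha_t(z^i_{1:t}),\qquad w_t^i=\frac{\alpha_t(z_{1:t}^i)}{n\hat p_t},\qquad \hat p_{t,s}=\prod_{u=t+1}^s\hat p_u .$$
Let $U_t$ denote its history through step $t$. For every $\Phi\ge0$, the filter satisfies [7]
$$\mathbb E\Big[\hat p_{0,T}\sum_iw_T^i\Phi(z^i_{1:T})\Big]=\int\Phi(z_{1:T})\,p(x_{1:T},z_{1:T})\,dz_{1:T}.\tag{1}$$
FIVO is $\mathbb E\log\hat p_{0,T}$ with $n=N$.

Our assumptions concern the lookahead likelihoods
$$\beta_{t,s}(z_{1:t})=p(x_{t+1:s}\mid x_{1:t},z_{1:t})=\mathbb E_q[\alpha_{t+1}\cdots\alpha_s\mid z_{1:t}],\qquad\beta_{t,t}=1 .$$

**Definition 1.** *Model class.* Let $\kappa>1$ and $0<\sigma^2\le(\kappa-1)^2/(4\kappa)$, and let $\omega:\mathbb N\to(0,2\log\kappa]$ be nonincreasing. The class $\mathcal M=\mathcal M(\kappa,\sigma,\omega)$ consists of the pairs $(p,q)$ that satisfy the following for all $1\le t\le s\le T$.

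- **(A1)** $\sup\alpha_t\beta_{t,s}\le\kappa\inf\alpha_t\beta_{t,s}$.
- **(A2)** If $z_{1:t-1}$ has any distribution and $z_t\sim q_t$, the relative variance of $\alpha_t\beta_{t,s}$ is at most $\sigma^2$.
- **(A3)** If $s>t$, the oscillation (supremum minus infimum) of $\log(\beta_{t,T}/\beta_{t,s})$ is at most $\omega(s-t)$.

We write $\omega(y)=\omega(\lfloor y\rfloor)$ for real $y\ge1$.

Conditions like (A1) are the usual route to linear variance growth in particle filters [5]. By Kantorovich's inequality, (A1) implies (A2) with $\sigma^2=(\kappa-1)^2/(4\kappa)$. It also implies (A3) with $\omega\equiv2\log\kappa$, so this choice imposes no forgetting.

The Appendix verifies the conditions, with exponentially decaying $\omega$, for strongly mixing Markov models and for contracting recurrent networks with bounded Lipschitz log-weights. Models with unbounded weights are covered by our validity result but not by our tightness results.

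## 3 Fractional Monte Carlo Objectives

A *call* evaluates one weight $\alpha_t$ at one path. A procedure has *budget $N$* if it makes at most $NT$ calls on every run. It learns about $p$ only through calls. It may know $q$, $T$ and $\mathcal M$, choose arbitrary paths adaptively, and perform unlimited other computation. FIVO has budget $N$.

**Definition 2.** *Objectives of order $\lambda$.* A procedure with output $\hat L$ has order $\lambda\in(0,1]$ if
$$\mathbb E\,e^{\lambda\hat L}\le Z^\lambda\quad\text{for every model}.\tag{2}$$
It has order $0$ if $\mathbb E\hat L\le\log Z$ for every model. Its *objective* is $\mathbb E\hat L$, and its *gap* is $\log Z-\mathbb E\hat L$.

A procedure is a *confidence bound at level $\gamma$* if $\mathbb P(\hat L>\log Z)\le\gamma$ for every model. Its *shortfall* is $\mathbb E(\log Z-\hat L)_+$.

Every MCO has order $1$, including the evidence lower bound, the importance weighted bound [4] and FIVO. Smaller orders retain the two properties for which MCOs are used [8].

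**Proposition 1.** *Properties of fractional objectives.* Let $\hat L$ have order $\lambda\in(0,1]$.

(a) (Bound) $\mathbb E\hat L\le\log Z$ and $\mathbb E(\hat L-\log Z)_+\le1/(e\lambda)$.

(b) (Confidence) $\hat L-\lambda^{-1}\log(1/\gamma)$ is a confidence bound at level $\gamma$. Its shortfall is at most the gap of $\hat L$ plus $\lambda^{-1}\log(e/\gamma)$.

*Proof.* Part (a) follows from Jensen's inequality and $y_+\le e^{\lambda y}/(e\lambda)$. Part (b) follows from Markov's inequality, part (a), and $y_+=y+(-y)_+$. ∎

If $\hat L$ were Gaussian with variance $v$, then (2) would require a gap of $\lambda v/2$. This suggests that lowering the order could multiply FIVO's gap by $\lambda$. The difficulty is to achieve this for $T\gg N$ while keeping (2) for every model. In that regime the relative variance of $\hat p_{0,T}$ can be exponential in $T/N$, so we cannot rely on an expansion of $\hat p_{0,T}$ around its mean.

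## 4 Lookahead Variational Objectives (LAVOs)

We treat the whole particle population as a latent state and advance it one block of time at a time. Each block is chosen by rejection sampling, using a score that also looks $\ell$ steps beyond the block. If the model forgets, the importance weight of the resulting run is almost exactly $Z$.

This weight is intractable, but it is a product of one factor per block. We clip the scores so that each intractable factor lies in a known interval, whatever the model. A truncated binomial series then estimates the $\lambda$th power of each factor with a known error.

**The series.** Fix $0<\delta\le1/6$ and integers $1\le k\le m$. For $\nu\in[-1,1]$ and $Y_1,\dots,Y_m\in[-\delta,\delta]$, with indices taken modulo $m$, define
$$F_\nu=\sum_{j=1}^k\frac{(\nu-1)\cdots(\nu-j+1)}{j!}\cdot\frac1m\sum_{i=1}^mY_iY_{i+1}\cdots Y_{i+j-1},\qquad \Lambda_\nu=\frac{\log(1+\nu F_\nu)}{\nu}.$$
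The coefficient for $j=1$ is $1$, and $\Lambda_0=F_0$. The cyclic average of products is due to Chopin, Crucinio and Singh [10].

**The blocks.** Fix a particle number $n$, a block length $b$ and a lookahead $\ell$. Put $J=\lceil T/b\rceil$, $t_j=\min(jb,T)$ and $s_j=\min(t_j+\ell,T)$. In block $j$ we use two operations, each with fresh randomness.

- A *trial* runs the filter from the current history $U_{t_{j-1}}$ to time $s_j$. It returns the history $V$ at time $t_j$ and the score $X=\hat p_{t_{j-1},s_j}$.
- A *retrial of $V$* keeps $V$, reruns the filter from $t_j$ to $s_j$, and returns the new value of $\hat p_{t_{j-1},s_j}$.

> **Algorithm 1.** Simulating the LAVO of order $\lambda\in[0,1]$.
>
> Set $\hat L=0$ and $\eta=(2\delta)^k$. For $j=1,\dots,J$:
>
> 1. **Pilot.** Run a trial and call its score $X_0$. Convert every later score $X$ in this block to $Y$, the value of $X/X_0-1$ clipped to $[-\delta,\delta]$.
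> 2. **Select.** Run up to $k$ trials, accepting each with probability $(1+Y)/(1+\delta)$. Let $V$ be the first accepted history. If none is accepted, draw $V$ from a fresh run of the filter to time $t_j$.
> 3. **Estimate.** Obtain $Y_{1:m}$ from $m$ new trials, and $Y'_{1:m}$ from $m$ retrials of $V$.
> 4. **Update.** Set $U_{t_j}=V$ and add
> $$\log\hat p_{t_{j-1},t_j}(V)+\Lambda_\lambda(Y_{1:m})-\Lambda_{-\lambda}(Y'_{1:m})-2\eta$$
> to $\hat L$.
>
> Return $\hat L$.

**Theorem 1.** *Validity.* For every choice of its parameters, Algorithm 1 has order $\lambda$ and makes at most $(m+k+2)(1+2\ell/b)\,nT$ calls.

**Theorem 2.** *Tightness.* For every $\varepsilon>0$ there are $c,C>0$, depending only on $\varepsilon$ and $\kappa$, with the following property. For all positive integers $N,k$ with $k^2\le cN$, the remaining parameters can be chosen from $(N,k,\varepsilon,\kappa)$ so that Algorithm 1 has budget $N$ and
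$$\log Z-\mathbb E\hat L\ \le\ (1+\varepsilon)\frac{\lambda\sigma^2T}{2N}+R,\qquad R=C\Big(1+\frac{k^2T}N\Big)\Big(e^{-k}+\omega(cN/k^2)^2\Big).$$
This holds for all $T$, all $\lambda\in[0,1]$ and all models in $\mathcal M$.

*Proof.* Both theorems are proved in the Appendix. ∎

Suppose that $\omega$ decays exponentially and $N$ is large. Taking $k=\lfloor N^{1/3}\rfloor$ gives $R\le C'Te^{-c'N^{1/3}}$. With $\lambda\le1/T$, a budget $N=O(\log^3T)$ then keeps the gap of the *entire sequence* bounded. Theorem 3 below shows that any MCO needs $N$ of order $T$ to do the same.

### 4.1 Optimization

A run of Algorithm 1 at the current model also defines a bound for every other model, as in expectation-maximization. Draw a path $z^*$ from the final particles according to their weights.

**Proposition 2.** *Transfer to other models.* For any model $p'$ on the same space, let
$$\hat L(p')=\hat L+\log\frac{p'(x_{1:T},z^*)}{p(x_{1:T},z^*)} .$$
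Then $\hat L(p')$ satisfies the order-$\lambda$ inequality with $p'(x_{1:T})$ in place of $Z$. In the setting of Theorem 2, we also have $\mathrm{KL}\big(\mathrm{law}(z^*)\,\|\,p(\cdot\mid x_{1:T})\big)\le R$.

*Proof.* See the Appendix. ∎

With the sampler held fixed, $\theta\mapsto\mathbb E\hat L(p_\theta)$ lies below the log-likelihood everywhere, and Theorem 2 bounds its gap at the current parameter. Whenever differentiation and expectation commute, $\nabla_\theta\log p_\theta(x_{1:T},z^*)$ is an unbiased gradient of this function. It contains no resampling term. We do not study gradients with respect to the proposal.

### 4.2 Sharpness

Both terms in Theorem 2 reflect obstacles that apply to every procedure.

**Theorem 3.** *Limits on valid bounds.* There are $c,C>0$, depending only on $\kappa$ and $\sigma$, such that the following hold for all $N,T\ge1$, all $\lambda\in(0,1]$ and all procedures with budget $N$.

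(a) (Noise) A procedure of order $\lambda$ has gap at least
$$\frac{\lambda\sigma^2T}{2N+\kappa}$$
on some model in $\mathcal M$. A confidence bound at level $1/4$ has shortfall at least $c\sqrt{T/N}$ on some model in $\mathcal M$.

(b) (Memory) A confidence bound at level $1/4$ has shortfall at least
$$c\,\frac TN\,\omega(CN)^2-C\log(2NT)$$
on some model in $\mathcal M$. A procedure of order $\lambda$ has gap at least this quantity minus $1/\lambda$ on some model in $\mathcal M$.

*Proof.* See the Appendix. ∎

In the models used for part (b), each stretch of order $N$ steps contains a hidden choice that slightly raises or lowers the weights. A valid bound cannot claim the benefit of these choices unless it finds one complete path that makes sufficiently many of them well. The budget is too small to find such a path.

Let $\Gamma_\lambda$ be the infimum, over procedures of order $\lambda$ and budget $N$, of the worst-case gap on $\mathcal M$. Define $\Gamma_{\rm conf}$ in the same way for the shortfall of confidence bounds at a fixed level $\gamma\le1/4$. Constants below may depend on $\mathcal M$ and $\gamma$.

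**Corollary 1.** *Minimax rates.*

(a) For every $\omega$, we have $\Gamma_1=(1+o(1))\,\sigma^2T/(2N)$ as $N\to\infty$, uniformly in $T$. FIVO attains this value.

(b) If $\omega(\ell)\to0$, then for each fixed $\lambda\in(0,1]$,
$$\Gamma_\lambda=(1+o(1))\,\frac{\lambda\sigma^2T}{2N}$$
as $N\to\infty$, uniformly in $T\ge N$. LAVO attains this value.

(c) For $T\ge N^2$ and every positive integer $k$ with $k^2\le cN$,
$$c\Big(\sqrt{\tfrac TN}+\tfrac TN\,\omega(CN)^2\Big)\le\Gamma_{\rm conf}\le C\Big(\sqrt{\tfrac TN}+\tfrac TN\,k^2\big(e^{-k}+\omega(cN/k^2)^2\big)\Big).$$
The upper bound also holds for $T\ge N$. The rates in the table of Section 1 hold, and
$$\lim_{N\to\infty}\ \limsup_{T\to\infty}\ \frac{\Gamma_{\rm conf}}{T/N}=0\quad\text{if and only if}\quad\omega(\ell)\to0 .$$

*Proof.* See the Appendix. ∎

## 5 Related Work

FIVO and its relation to estimator variance come from [1], with concurrent constructions in [2, 3]. The $T/N$ scaling of the particle likelihood estimator is studied in [5, 6]. These results describe a particular algorithm. Theorem 3 applies to every procedure that uses weight evaluations, and its tools are standard changes of measure.

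The closest antecedent of our sampler is the twisted particle filter of Whiteley and Lee [9]. They tilt the law of the whole population and show that an ideal lookahead function makes the variance growth rate zero. Their algorithm needs integrals of the twisting function, and it returns an unbiased estimator. Learned lookahead functions are used for variational bounds in [11, 12], and the resulting objectives are again MCOs. We simulate the twist, count the cost of doing so, and estimate a fractional power of the resulting weight. Rejection and pilot lookahead in sequential Monte Carlo appear in [13, 14]. Variational bounds built on rejection sampling, including its truncated form, appear in [15, 16].

Our series estimator follows [10], which also uses a pilot to choose the expansion point. That work, like [18, 19], removes bias by random truncation and has no deterministic bound on its cost. The jackknife [17] has a fixed cost but gives up the lower bound property, while perturbative bounds [20] retain it. These methods act on estimates of the whole likelihood, whose relative variance is controlled for a particle filter when $N$ is of order $T$. Theorem 2 is uniform in $T$. Powers of a likelihood estimate or normalizing constant also appear in [21, 22].

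Recent work on guided generation studies sampling under conditions similar to (A1) [23], including lower bounds for myopic particle methods [24]. Theorem 3(b) concerns certification of the likelihood and permits arbitrary lookahead.

## 6 Conclusions

Under bounded weights and access by weight evaluations, FIVO is asymptotically the best Monte Carlo objective in the worst case. Without forgetting, its rate $T/N$ is also optimal for confidence bounds on long sequences. With forgetting, much tighter bounds are available at the same cost, and they remain valid if the forgetting assumption is false.

Several questions remain open. Our constants are large, and we have not tested the method at practical particle numbers. Under exponential forgetting, the memory term per step is bounded above by $e^{-cN^{1/3}}$ and below by $e^{-CN}$, and we have not determined the correct exponent. Our lower bounds do not cover order $0$, where the fluctuations of the estimator are unrestricted. They also do not cover procedures that exploit further structure, such as smoothness or closed-form integrals.

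## References

1. C. Maddison, D. Lawson, G. Tucker, N. Heess, M. Norouzi, A. Mnih, A. Doucet, Y. W. Teh. Filtering variational objectives. NIPS, 2017.
2. C. Naesseth, S. Linderman, R. Ranganath, D. Blei. Variational sequential Monte Carlo. AISTATS, 2018.
3. T. A. Le, M. Igl, T. Rainforth, T. Jin, F. Wood. Auto-encoding sequential Monte Carlo. ICLR, 2018.
4. Y. Burda, R. Grosse, R. Salakhutdinov. Importance weighted autoencoders. ICLR, 2016.
5. F. Cérou, P. Del Moral, A. Guyader. A nonasymptotic theorem for unnormalized Feynman–Kac particle models. Ann. Inst. H. Poincaré Probab. Statist., 2011.
6. J. Bérard, P. Del Moral, A. Doucet. A lognormal central limit theorem for particle approximations of normalizing constants. Electron. J. Probab., 2014.
7. P. Del Moral. *Feynman–Kac Formulae*. Springer, 2004.
8. R. Grosse, Z. Ghahramani, R. Adams. Sandwiching the marginal likelihood using bidirectional Monte Carlo. arXiv:1511.02543.
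9. N. Whiteley, A. Lee. Twisted particle filters. Ann. Statist., 2014.
10. N. Chopin, F. Crucinio, S. Singh. Towards a turnkey approach to unbiased Monte Carlo estimation of smooth functions of expectations. arXiv:2403.20313.
11. D. Lawson, A. Raventós, A. Warrington, S. Linderman. SIXO: Smoothing inference with twisted objectives. NeurIPS, 2022.
12. S. Zhao, R. Brekelmans, A. Makhzani, R. Grosse. Probabilistic inference in language models via twisted sequential Monte Carlo. arXiv:2404.17546.
13. J. Liu, R. Chen, W. H. Wong. Rejection control and sequential importance sampling. JASA, 1998.
14. M. Lin, R. Chen, J. Liu. Lookahead strategies for sequential Monte Carlo. Statist. Sci., 2013.
15. A. Grover et al. Variational rejection sampling. AISTATS, 2018.
16. M. Bauer, A. Mnih. Resampled priors for variational autoencoders. AISTATS, 2019.
17. S. Nowozin. Debiasing evidence approximations. ICLR, 2018.
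18. Y. Luo et al. SUMO: Unbiased estimation of log marginal probability for latent variable models. ICLR, 2020.
19. Y. Shi, R. Cornish. On multilevel Monte Carlo unbiased gradient estimation for deep latent variable models. AISTATS, 2021.
20. R. Bamler, C. Zhang, M. Opper, S. Mandt. Tightening bounds for variational inference by revisiting perturbation theory. arXiv:1910.00069.
21. Y. Li, R. Turner. Rényi divergence variational inference. NIPS, 2016.
22. M. Balog, N. Tripuraneni, Z. Ghahramani, A. Weller. Lost relatives of the Gumbel trick. ICML, 2017.
23. D. Rohatgi et al. Taming imperfect process verifiers: A sampling perspective on backtracking. arXiv:2510.03149.
24. N. Golowich et al. Reject, resample, repeat: Understanding parallel reasoning in language model inference. arXiv:2603.07887.
25. X. Bressaud, R. Fernández, A. Galves. Decay of correlations for non Hölderian dynamics: A coupling approach. Electron. J. Probab., 1999.
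26. S. Boucheron, G. Lugosi, P. Massart. *Concentration Inequalities*. Oxford, 2013.

## Appendix to Lookahead Variational Objectives

We use the inequalities of Hoeffding, Efron–Stein and Pinsker in their standard forms [26]. We also use three facts from the same source:

- If $f$ is a function of $n$ independent variables and changes by at most $d$ when one of them changes, then $\mathbb Ee^{a(f-\mathbb Ef)}\le e^{a^2nd^2/8}$ for all real $a$.
- For probability laws $P,P'$, we have $\mathbb E_Pf\le\mathrm{KL}(P\|P')+\log\mathbb E_{P'}e^f$.
- For any event $E$, we have $P(E)\log(1/P'(E))\le\mathrm{KL}(P\|P')+\log2$.

### The series estimator

**Lemma 1.** Let $Y_1,\dots,Y_m\in[-\delta,\delta]$ be i.i.d. with mean $y$. For $\nu\in[-1,1]$,
$$\mathbb Ee^{\nu\Lambda_\nu}\le(1+y)^\nu e^{|\nu|\delta^k},\qquad|\mathbb E\Lambda_\nu-\log(1+y)|\le\delta^k+\frac{|\nu|\operatorname{var}Y_1}{2m(1-3\delta)^2}.$$

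*Proof.* Let $c_j$ be the coefficients in $F_\nu$. Since $|\nu-i|\le i+1$, we have $|c_j|\le1$. Hence $|F_\nu|\le\delta'$, where $\delta'=\delta/(1-\delta)\le1/5$.

Put $\varphi(f)=\nu^{-1}\log(1+\nu f)$, with $\varphi(f)=f$ when $\nu=0$. On $[-\delta',\delta']$ we have $|\varphi'|\le5/4$ and $|\varphi''|\le|\nu|/(1-\delta')^2$. The binomial series gives $\varphi(\sum_{j\ge1}c_jy^j)=\log(1+y)$. Each product in $F_\nu$ has distinct indices, so $\mathbb EF_\nu=\sum_{j\le k}c_jy^j$. The omitted tail is at most $\delta^k\delta'$ in absolute value, and therefore
$$|\varphi(\mathbb EF_\nu)-\log(1+y)|\le\delta^k .$$
The first claim follows because $\mathbb Ee^{\nu\Lambda_\nu}=1+\nu\mathbb EF_\nu=e^{\nu\varphi(\mathbb EF_\nu)}$.

Each $Y_i$ occurs in $j$ of the $m$ products of degree $j$. Thus
$$|\partial F_\nu/\partial Y_i|\le\frac1m\sum_jj\delta^{j-1}\le\frac1{m(1-\delta)^2},$$
and Efron–Stein gives $\operatorname{var}F_\nu\le\operatorname{var}Y_1/(m(1-\delta)^4)$. By Taylor's theorem,
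$$|\mathbb E\varphi(F_\nu)-\varphi(\mathbb EF_\nu)|\le\frac{|\nu|\operatorname{var}F_\nu}{2(1-\delta')^2}.$$
Since $(1-\delta)^2(1-\delta')=(1-\delta)(1-2\delta)\ge1-3\delta$, the second claim follows. ∎

### Proof of Theorem 1

**Cost.** Let $\ell_j=s_j-t_j$. Since $\ell_J=0$, we have $\sum_j\ell_j\le(J-1)\ell\le T\ell/b$. Block $j$ makes at most
$$n\big[(m+k+2)(t_j-t_{j-1})+(2m+k+1)\ell_j\big]$$
calls. Summing over $j$ gives the stated bound.

**The law of a selected block.** Condition on $U_{t_{j-1}}$ and the pilot $X_0$. Let $g$ be the law of $V$ under the ordinary filter, and set
$$\psi(V)=\mathbb E[1+Y\mid V],\qquad\bar\psi=\int\psi\,dg .$$
Both lie in $[1-\delta,1+\delta]$. All $k$ trials are rejected with probability $\pi=(1-\bar\psi/(1+\delta))^k\le\eta$. The selected history therefore has density
$$r_j=(1-\pi)\psi/\bar\psi+\pi$$
with respect to $g$. Since $r_j\bar\psi/\psi=1+\pi(\bar\psi/\psi-1)$ and $|\bar\psi/\psi-1|\le1/2$,
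$$0<r_j\le3/2,\qquad|\log(r_j\bar\psi/\psi)|\le\eta .\tag{3}$$

**The exact weight.** Along the selected histories, define
$$W=\hat p_{0,T}\Big/\prod_jr_j .$$
Dividing by the $r_j$ turns the law of each selected block back into the ordinary filter law, after which the pilots integrate out. Hence (1) holds for the selected particles with $W$ in place of $\hat p_{0,T}$. In particular, $\mathbb EW=Z$.

**The estimation errors.** We can write $\hat L=\log W+\sum_je_j$, where
$$e_j=\Lambda_\lambda(Y_{1:m})-\Lambda_{-\lambda}(Y'_{1:m})+\log r_j-2\eta$$
is bounded. Let $\mathcal H$ be generated by all pilots and all selected histories. The draws in step 3 do not affect later blocks. Given $\mathcal H$, they are therefore independent, within and across blocks. In block $j$ the $Y_i$ are i.i.d. with mean $\bar\psi-1$, and the $Y'_i$ are i.i.d. with mean $\psi(V)-1$.

For $\lambda>0$, Lemma 1, (3) and $2\delta^k\le\eta$ give
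$$\mathbb E[e^{\lambda e_j}\mid\mathcal H]\le(r_j\bar\psi/\psi)^\lambda e^{\lambda(2\delta^k-2\eta)}\le1 .$$
Consequently $\mathbb Ee^{\lambda\hat L}\le\mathbb EW^\lambda\le Z^\lambda$. For $\lambda=0$, the same facts give $\mathbb E[e_j\mid\mathcal H]\le0$, so $\mathbb E\hat L\le\mathbb E\log W\le\log Z$. ∎

For later use, the second part of Lemma 1 and (3) also give
$$-\mathbb E[e_j\mid\mathcal H]\le4\eta+\frac{\lambda\big(\operatorname{var}(Y_1\mid\mathcal H)+\operatorname{var}(Y'_1\mid\mathcal H)\big)}{2m(1-3\delta)^2}.\tag{4}$$

### The filter on a window

Define $B_{t,s}=\sum_iw_t^i\beta_{t,s}(z^i_{1:t})$, with $B_{0,s}=p(x_{1:s})$.

**Lemma 2.** Assume (A1) and (A2). Run the ordinary filter from any history $U_t$, and let $Q=\hat p_{t,s}/B_{t,s}$. Then
$$\mathbb EQ=1,\qquad\mathbb EQ^2\le e^{\sigma^2(s-t)/n},\qquad\mathbb EQ^a\le e^{a^2\kappa^2(s-t)/(4n)}\quad\text{for }|a|\ge1 .$$

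*Proof.* Since $B_{s,s}=1$, we have $Q=\prod_{u=t+1}^s\zeta_u$, where
$$\zeta_u=\frac{\hat p_uB_{u,s}}{B_{u-1,s}}=\frac1n\sum_i\frac{(\alpha_u\beta_{u,s})(z^i_{1:u})}{B_{u-1,s}} .\tag{5}$$
Condition on $U_{u-1}$. The summands are i.i.d., with mean $1$ and variance at most $\sigma^2$. Any two of their possible values have ratio at most $\kappa$. Thus $\mathbb E\zeta_u=1$ and $\mathbb E\zeta_u^2\le1+\sigma^2/n$.

Changing one summand changes $\log\zeta_u$ by at most $\kappa/n$. Hence
$$\mathbb E\zeta_u^a\le\exp\big(a\,\mathbb E\log\zeta_u+a^2\kappa^2/(8n)\big).$$
The case $a=1$ and Jensen's inequality show that $-\kappa^2/(8n)\le\mathbb E\log\zeta_u\le0$. It follows that $\mathbb E\zeta_u^a\le e^{a^2\kappa^2/(4n)}$ for $|a|\ge1$. Taking conditional expectations successively proves the lemma. ∎

### Proof of Theorem 2

**Parameters.** Take $\delta\le1/6$ with $1/\delta$ an integer; it will be chosen from $\varepsilon$ at the end. Set
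$$c=\frac{\delta^4}{128\kappa^2},\qquad m=\frac k\delta,\qquad n=\Big\lfloor\frac N{(1+6\delta)m}\Big\rfloor,\qquad\ell=\Big\lfloor\frac{cN}{k^2}\Big\rfloor,\qquad b=\frac\ell\delta .$$
Since $(m+k+2)(1+2\delta)\le(1+6\delta)m$, the algorithm has budget $N$. The condition $k^2\le cN$ gives $\ell\ge1$, $n\ge1/\delta$ and $n\ge\delta N/(4k)$. Therefore
$$mn\ge\frac N{(1+6\delta)(1+\delta)},\qquad\frac{\kappa^2(b+\ell)}n\le\tau:=\frac{\delta^2}{16k},\qquad J\le1+\frac{2k^2T}{cN}.\tag{6}$$

**Clipping is rare.** Fix a block $j$ and condition on $U_{t_{j-1}}$. For an ordinary trial $(V,X)$, Lemma 2 gives
$$\mu:=\mathbb EX=B_{t_{j-1},s_j},\qquad H(V):=\mathbb E[X\mid V]=\hat p_{t_{j-1},t_j}B_{t_j,s_j}.$$
Lemma 2 and conditional Jensen also give
$$\mathbb E(X/\mu)^{\pm2}\le e^\tau,\qquad\mathbb E(H/\mu)^{\pm2}\le e^\tau .\tag{7}$$
The pilot $X_0$ is an independent copy of $X$, so $\mathbb E(X/X_0)^a\le e^{a^2\tau/2}$ for $|a|\ge1$. On the clipping event $\mathcal A=\{|X/X_0-1|>\delta\}$, we have $|\log(X/X_0)|>\delta/2$. Markov's inequality with $a=\pm\delta/(2\tau)$ yields
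$$\mathbb P(\mathcal A)\le2e^{-\delta^2/(8\tau)}=2e^{-2k}.\tag{8}$$

**The exact weight is close to $Z$.** By Lemma 2, the functions
$$f_j=\frac{\hat p_{t_{j-1},t_j}B_{t_j,T}}{B_{t_{j-1},T}},\qquad\tilde f_j=\frac H\mu$$
are probability densities with respect to $g$. The product of the $f_j$ is $\hat p_{0,T}/Z$. Hence
$$\log Z-\mathbb E\log W=\sum_j\mathbb E\,\mathrm{KL}(r_j\|f_j).\tag{9}$$

We first compare $r_j$ with $\tilde f_j$. Write
$$\log\frac{r_j}{\tilde f_j}=\log\frac{r_j\bar\psi}{\psi}+\log\frac{X_0\psi}{H}+\log\frac{\mu}{X_0\bar\psi}.$$
The first term is at most $\eta\le e^{-k}$. For the others, observe that
$$X-X1_{\mathcal A}\le X_0(1+Y)\le X+X_01_{\mathcal A}.$$
Using $\log y\le y-1$ and $\bar\psi\ge5/6$, we obtain
$$\log\frac{X_0\psi}H\le\frac{X_0}H\,\mathbb P(\mathcal A\mid V,X_0),\qquad\log\frac\mu{X_0\bar\psi}\le\frac65\,\mathbb E\Big[\frac X{X_0}1_{\mathcal A}\Bigm|X_0\Big].$$
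Integrate against $r_j\,dg\le\frac32\,dg$ and average over the pilot. Cauchy–Schwarz, (7) and (8) give
$$\mathbb E\,\mathrm{KL}(r_j\|\tilde f_j)\le e^{-k}+\Big(\frac32+\frac65\Big)\sqrt2\,e^{\tau}e^{-k}\le5e^{-k}.$$

Next let $D=\log(\tilde f_j/f_j)$. If $s_j=T$, then $D=0$. Otherwise $f_j/\tilde f_j$ is a constant multiple of $B_{t_j,T}/B_{t_j,s_j}$, which is a weighted average of values of $\beta_{t_j,T}/\beta_{t_j,s_j}$. By (A3), the oscillation of $D$ is at most $\omega(\ell)$.

Both densities integrate to one, so $|D|\le\omega(\ell)$ and $\int e^{-D}\tilde f_j\,dg=1$. Hoeffding's lemma now gives $\int D\tilde f_j\,dg\le\omega(\ell)^2/8$. By Pinsker's inequality,
$$\int Dr_j\,dg\le\frac{\omega(\ell)^2}8+\omega(\ell)\sqrt{2\,\mathrm{KL}(r_j\|\tilde f_j)}\le\omega(\ell)^2+\mathrm{KL}(r_j\|\tilde f_j).$$
Since $\mathrm{KL}(r_j\|f_j)=\mathrm{KL}(r_j\|\tilde f_j)+\int Dr_j\,dg$, equation (9) yields
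$$\log Z-\mathbb E\log W\le J\big(10e^{-k}+\omega(\ell)^2\big).\tag{10}$$

**The variance terms.** Clipping does not increase variance. By Lemma 2, $\sigma^2\le\kappa^2$ and $e^y-1\le ye^y$,
$$\operatorname{var}(Y_1\mid\mathcal H)\le e^\tau\frac{\sigma^2(s_j-t_{j-1})}n\frac{\mu^2}{X_0^2},\qquad\operatorname{var}(Y_1'\mid\mathcal H)\le e^\tau\frac{\sigma^2\ell_j}n\frac{H(V)^2}{X_0^2}.$$
Here $V$ is the selected history. By (3) and (7), we have $\mathbb E[\mu^2/X_0^2]\le e^\tau$ and $\mathbb E[H(V)^2/X_0^2]\le\frac32e^{2\tau}$. Since $\sum_j\ell_j\le\delta T$, the expected variances sum over all blocks to at most $e^{3\tau}(1+3\delta)\sigma^2T/n$.

**Conclusion.** Combining this with (4), (6) and (10),
$$\log Z-\mathbb E\hat L\le\frac{e^{3\tau}(1+3\delta)(1+6\delta)(1+\delta)}{(1-3\delta)^2}\cdot\frac{\lambda\sigma^2T}{2N}+J\big(14e^{-k}+\omega(\ell)^2\big).$$
The first factor tends to $1$ as $\delta\to0$, uniformly in $k$. Choose $\delta$ so that it is at most $1+\varepsilon$, and apply the bound on $J$ in (6). ∎

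### Proof of Proposition 2

Add $z^*$ to $\mathcal H$ and put $W'=Wp'(x_{1:T},z^*)/p(x_{1:T},z^*)$. Since (1) holds with $W$, we have $\mathbb EW'\le p'(x_{1:T})$. Moreover $\hat L(p')=\log W'+\sum_je_j$. The last step of the proof of Theorem 1 now gives the first claim.

Let $P$ be the law of the run, and define $d\tilde P=(W/Z)\,dP$. By (1), $z^*$ has the posterior distribution under $\tilde P$. Data processing bounds the divergence in the statement by $\mathrm{KL}(P\|\tilde P)=\log Z-\mathbb E\log W$. This is at most $R$ by (10). ∎

### Proof of Theorem 3

Both parts use random models. The latent alphabet is $\{1,\dots,M\}$, and the prior and proposal are uniform. Observations are binary, the observed sequence consists of ones, and $\alpha_t(z_{1:t})\in(0,1]$ is the probability of a one. We let $M\to\infty$ with $N$ and $T$ fixed. Let $K\in(1,\kappa]$ solve $(K-1)^2/(4K)=\sigma^2$.

**Part (a).** Let $\alpha_t$ depend only on $z_t$. Under $P_u$, its $MT$ table entries are independent, equal to $1$ with probability $u$ and to $1/K$ otherwise. Every such model lies in $\mathcal M$: its lookahead likelihoods are constant, and Kantorovich's inequality gives (A2).

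The mean entry is $\mu(u)=(1+(K-1)u)/K$. Thus $\mathbb E_uZ=\mu(u)^T$, and $\log Z\to T\log\mu(u)$ in $L^1$ as $M\to\infty$.

Take $u=1/(K+1)$ and $u'=(1-\epsilon)u$, where $0<\epsilon<1$. Put $v=(K-1)/(2K)$, so that $\sigma^2=Kv^2$. Then
$$\log\mu(u)-\log\mu(u')\ge v\epsilon,\qquad\mathrm{KL}\big(\mathrm{Ber}(u)\,\|\,\mathrm{Ber}(u')\big)=\int_{u'}^u\frac{u-y}{y(1-y)}\,dy\le\frac{\epsilon^2}{2K(1-\epsilon)} .$$
Each call reveals at most one new entry. By the chain rule, the divergence between the laws of the output under $P_u$ and $P_{u'}$ is at most
$$I=\frac{NT\epsilon^2}{2K(1-\epsilon)}.$$

Suppose the procedure has order $\lambda$. Then $\mathbb E_{u'}e^{\lambda\hat L}\le\mathbb E_{u'}Z^\lambda\le\mu(u')^{\lambda T}$, and hence $\lambda\mathbb E_u\hat L\le I+\lambda T\log\mu(u')$. Its average gap under $P_u$ is therefore at least $Tv\epsilon-I/\lambda-o(1)$. Choosing $\epsilon/(1-\epsilon)=\lambda Kv/N$ makes this
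$$\frac{\lambda\sigma^2T}{2N+\lambda(K-1)}-o(1).$$
Since $\lambda(K-1)<\kappa$, the first claim follows for large $M$.

For a confidence bound, take $\epsilon=(32NT)^{-1/2}$ and $\Delta=Tv\epsilon$. Then $I\le1/32$, so the two output laws are within $1/8$ in total variation. The event $\{\hat L\le T\log\mu(u)-2\Delta/3\}$ has probability at least $3/4-o(1)$ under $P_{u'}$, and thus at least $5/8-o(1)$ under $P_u$. Under $P_u$ we also have $\log Z\ge T\log\mu(u)-\Delta/3$ with probability tending to one. For large $M$, the average shortfall is at least $\Delta/6=c\sqrt{T/N}$.

**Part (b).** Choose $a\in(0,1/4]$ with $e^{4a}(1+a)/(1-a)<K$. For this part, set
$$d=\Big\lceil\frac{1024N}{a^2}\Big\rceil,\qquad J=\Big\lfloor\frac Td\Big\rfloor,\qquad\chi=\min\Big\{\frac18,\frac a{2\log\kappa}\Big\}\,\omega(d),\qquad h=d\operatorname{artanh}(\chi/d).$$
Then $\chi\le h\le2\chi\le2a$. We first assume that
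$$Jh^2\ge512\log(2NT).\tag{11}$$

*The model.* Divide the first $Jd$ steps into $J$ blocks of length $d$. Give an independent uniform sign to every path that ends at the first step of a block. For a path reaching block $j$, let $S_j$ be the sign of its prefix at the first step of that block.

Given the signs, assign to each path $z_{1:t}$ ending in block $j$ an independent variable $\xi\in\{-1,1\}$ with mean $S_j\chi/(ad)$. Set $\alpha_t(z_{1:t})=(1+a\xi)/2$. For $t>Jd$, set $\alpha_t=1/2$.

*Membership in $\mathcal M$.* There are at most $TM^T$ prefixes. By Hoeffding's inequality and a union bound, the empirical distribution of the labels among the $M$ children of a prefix converges in probability to its conditional law, uniformly over prefixes. By backward induction, all lookahead likelihoods and the posterior law of $(S_1,\dots,S_J)$ converge to those of the limiting model, in which each step draws fresh labels.

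In the limiting model, if $t$ lies in block $j$, then $\beta_{t,s}$ is a constant times $(1+S_j\chi/d)^i$, where $i$ counts the steps of block $j$ in $(t,s]$. For $t>Jd$ it is constant. Thus the ratio in (A1) is at most $e^{2h}(1+a)/(1-a)<K$, which also gives (A2). The oscillation in (A3) is at most $2h\le\omega(d)/2$ at lags below $d$, and is zero at all other lags. All the required inequalities are strict, so the random model lies in $\mathcal M$ with probability tending to one.

*A competing model.* Call a complete path *good* if $\sum_jS_j\ge Jh/4$. Form a second model by multiplying $\alpha_T$ by $e^{-Jh^2/8}$ on good paths, and let $Z'$ be its likelihood. This model need not lie in $\mathcal M$, but the procedure must be valid for it.

Under the limiting posterior of the first model, the signs are independent with mean $\tanh h\ge3h/4$. By Hoeffding's inequality, paths that are not good have limiting posterior mass at most $e^{-Jh^2/8}$. The limit of $Z'/Z$ is therefore at most $2e^{-Jh^2/8}$. Using (11), for large $M$ the event
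$$\mathcal K=\{\text{the first model lies in }\mathcal M\ \text{ and }\ \log Z-\log Z'\ge Jh^2/10\}$$
has probability at least $9/10$.

*Good paths are hard to find.* Let $E$ be the event that the procedure, run on the first model, calls $\alpha_T$ at a good path. Let $P$ be the joint law of the signs, the procedure's randomness and its transcript. Define $P_0$ in the same way, but with every $\xi$ a fair sign independent of everything else.

A $\pm1$ variable with mean $y$ has divergence at most $y^2$ from a fair one. Condition on the signs and apply the chain rule. Since $T\le2Jd$,
$$\mathrm{KL}(P\|P_0)\le NT\Big(\frac\chi{ad}\Big)^2\le\frac{Jh^2}{512}.$$
Under $P_0$ the queried paths are independent of the signs. Hoeffding's inequality, a union bound and (11) give
$$P_0(E)\le NTe^{-Jh^2/32}\le e^{-Jh^2/64}.$$
Consequently
$$P(E)\le\frac{Jh^2/512+\log2}{Jh^2/64}\le\frac14 .$$

*Conclusion.* Run the procedure on both models with the same randomness, obtaining $\hat L$ and $\hat L'$. The outputs agree outside $E$.

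For a confidence bound, $\hat L'\le\log Z'$ with probability at least $3/4$. With probability at least $2/5$, this event, $E^c$ and $\mathcal K$ all hold, and then $\log Z-\hat L\ge Jh^2/10$. Some model in $\mathcal M$ therefore has shortfall at least $Jh^2/25$.

For a procedure of order $\lambda$, we have
$$1_{\mathcal K}(\log Z-\hat L)\ge\frac{Jh^2}{10}1_{\mathcal K\cap E^c}-(\hat L'-\log Z')_+-(\hat L-\log Z)_+ .$$
By Proposition 1(a), the expectation is at least $Jh^2/25-1/\lambda$. Gaps are nonnegative, so some model in $\mathcal M$ has at least this gap.

Whether or not (11) holds, both conclusions remain true with $Jh^2$ replaced by $Jh^2-512\log(2NT)$, since they are trivial when this is negative. Finally, $Jh^2\ge T\chi^2/d-1$ and $d\le CN$. This gives the stated bounds. ∎

### Proof of Corollary 1

(a) Use (5) with $n=N$ and $s=T$, so that $\log(\hat p_{0,T}/Z)=\sum_u\log\zeta_u$. Each $\zeta_u$ is conditionally an average of $N$ i.i.d. variables in $[1/\kappa,\kappa]$ with mean one. Taylor's theorem gives
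$$-\mathbb E\log\zeta_u\le\frac{\sigma^2}{2N}+\frac{\kappa^3}3\mathbb E|\zeta_u-1|^3=\frac{\sigma^2}{2N}+O(N^{-3/2}),$$
uniformly on $\mathcal M$. Sum over $u$ and compare with Theorem 3(a).

(b) For $T\ge N$, the remainder in Theorem 2 satisfies
$$\frac R{T/N}\le C(1+k^2)\big(e^{-k}+\omega(cN/k^2)^2\big).$$
Let $N\to\infty$, then $k\to\infty$, and then $\varepsilon\to0$. Theorem 3(a) supplies the matching lower bound.

(c) For the upper bound, take $\lambda=\sqrt{N/T}$ and $\varepsilon=1$ in Theorem 2, and apply Proposition 1(b).

If $T\ge N^2$, then $\log(2NT)\le4\sqrt{T/N}$. Theorem 3(a) therefore absorbs the logarithmic term in Theorem 3(b), which gives the lower bound. The criterion $\omega(\ell)\to0$ follows by taking limits in $T$, $N$ and $k$, in that order.

For the table, take $k=\lceil2\log T\rceil$ under exponential forgetting, and use Theorem 3(a) for the lower bound. When $\omega(\ell)$ is of order $\ell^{-a}$, take $k=\lceil2a\log N\rceil$; the two bounds then differ by at most a constant times $(\log N)^{2+4a}$. The FIVO column, and the upper bound in the last row, follow from part (a) and Proposition 1(b). ∎

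### Examples of forgetting

For $s=t+\ell\le T$, define probability kernels
$$\Pi_u(z_{1:u-1},dz_u)=\frac{\alpha_u\beta_{u,s}}{\beta_{u-1,s}}\,q_u(dz_u).$$
Then $\beta_{t,T}/\beta_{t,s}=\Pi_{t+1}\cdots\Pi_s\,\beta_{s,T}$. Condition (A3) follows if these kernels contract oscillations.

**Strongly mixing Markov models.** Suppose that $q_t$ is Markov and that $\alpha_t$ depends only on $(z_{t-1},z_t)$. Suppose also that, for some $A>1$, we have $\sup\alpha_t\le A\inf\alpha_t$ and $q_t(\cdot\mid z)\le Aq_t(\cdot\mid z')$ for all $z,z'$.

Each $\beta_{t,s}$ then varies by at most a factor $A^2$, so (A1) holds with $\kappa=A^3$. Moreover $\Pi_u(z,\cdot)\ge A^{-4}\Pi_u(z',\cdot)$, so each kernel contracts oscillations by $1-A^{-4}$. The oscillation in (A3) is at most $A^2(1-A^{-4})^\ell$.

**Contracting recurrent models.** Take the latent variables to be the reparameterization noise, so that $q_t$ does not depend on the latent past. Suppose that for some $A>0$ and $\rho\in(0,1)$,
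$$|\log\alpha_t(z_{1:t})-\log\alpha_t(z'_{1:t})|\le A\rho^j$$
whenever the last $j\ge0$ coordinates agree. This holds if the recurrent state lies in a bounded set, its update is a uniform contraction in the previous state, and the log-weights are uniformly bounded and Lipschitz in that state. We use a coupling in the manner of [25].

Put $A'=A/(1-\rho)$. On paths that agree in their last $j$ coordinates, $\log\beta_{u,s}$ and $\log(\alpha_u\beta_{u,s})$ each differ by at most $A'\rho^j$. In particular, (A1) holds with $\kappa=e^{A'}$.

Let $v_j(f)$ be the largest difference of $f$ over such pairs of paths. From two prefixes that agree in their last $j$ coordinates, draws from $\Pi_u$ can be coupled to agree with probability at least $1-\epsilon_j$, where $\epsilon_j=1-e^{-2A'\rho^j}$. Hence
$$v_j(\Pi_uf)\le(1-\epsilon_j)v_{j+1}(f)+\epsilon_jv_0(f).$$
Set $y_j=1-e^{-2A'\rho^j/(1-\rho)}$, $a=(1-y_0)/2$ and $\phi_j=y_j+a\rho^j$. We have $(1-\epsilon_j)y_{j+1}=y_j-\epsilon_j$ and $\phi_0=1-a$. By concavity, $\epsilon_j\ge(1-\rho)y_j$. Therefore
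$$(1-\epsilon_j)\phi_{j+1}+\epsilon_j\phi_0\le y_j-a\epsilon_j+a\rho^{j+1}\le\big(1-a(1-\rho)\big)\phi_j .$$
Each kernel thus contracts $\sup_jv_j(f)/\phi_j$ by the factor $1-a(1-\rho)$.

The function $f=\beta_{s,T}/\inf\beta_{s,T}$ is at least $1$ and satisfies $v_j(f)\le\kappa A'\rho^j\le(\kappa A'/a)\phi_j$. The oscillation in (A3) is consequently at most $(\kappa A'/a)\big(1-a(1-\rho)\big)^\ell$.
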